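# Randomized Mixing Restores Chebyshev Acceleration for Distributed Nonconvex Optimization over Commuting Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed nonconvex optimization over an $N$-node network whose links may all change in every round and whose weight matrices commute. If the matrices have condition number $\gamma$, the communication cost scales as $\sqrt\gamma$ on a fixed network and as $\gamma$ on a general time-varying one. We prove that commutativity alone restores the square root, up to logarithms. Gossip with independent random stepsizes from an explicit law mixes in $\mathcal O(\sqrt\gamma\ln\gamma\ln N)$ rounds. A primal-dual method built on it reaches an $\epsilon$-stationary solution in $\mathcal O(\sqrt\gamma\ln\gamma\ln N/\epsilon)$ expected rounds, and converges linearly under the Polyak-Łojasiewicz (P-Ł) condition. Among polynomial mixing schemes, deterministic ones need $\Omega(\gamma)$ rounds, and randomized ones cannot avoid either logarithm. For span methods with unlimited local computation and message size, our bound is optimal up to the factor $\ln\gamma$. If the matrices are only simultaneously block diagonal with $2\times2$ blocks, the cost returns to $\Theta(\gamma)$.

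## I. Introduction

We consider the problem
$$\min_{x\in\mathbb R^d} f(x)=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$
where $f_i$ is $M$-smooth, possibly nonconvex, and known only to node $i$ of a network. With initial gap $\Delta$, a point with $\|\nabla f\|^2\le\epsilon$ can be found in $\mathcal O(M\Delta/\epsilon)$ gradient steps. We call the number of communication rounds divided by $M\Delta/\epsilon$ the *network factor*.

On a fixed network whose weight matrix has condition number $\gamma$, the optimal factor is $\sqrt\gamma$, and Chebyshev polynomials attain it [2], [3]. On a time-varying network the optimal factor is $\gamma$, for both strongly convex [4] and nonconvex [5] problems. Known ways around this barrier restrict how much the network changes. Metelev et al. [6] assume a permanent connected subgraph, and Dvinskikh et al. [7] assume slow or infrequent changes.

The primal-dual framework UPP of Ou and Lu [1] imposes a restriction of a different kind. Its weight matrices may vary in time provided they *commute*, and it covers DIGing [8] over such networks. However, [1] applies Chebyshev acceleration only to a fixed matrix. This leaves open whether commuting networks behave like fixed networks or like general ones. Commutativity does not limit the speed of change, since consecutive graphs may have no edge in common.

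We answer this question as follows.

1. We give a randomized mixing scheme that contracts disagreement in $\mathcal O(\sqrt\gamma\ln\gamma\ln N)$ rounds on every commuting network (Theorem 1). It yields the same network factor for nonconvex and P-Ł problems (Theorem 2). To our knowledge, no factor below $\gamma$ was known for this class.
2. We determine the cost of polynomial mixing with arbitrary memory. It is $\Theta(\gamma)$ for deterministic schemes. For randomized schemes it is $\Theta(\min\{\gamma,\sqrt\gamma\ln\gamma\ln N\})$ once $N$ is slightly superpolynomial in $\gamma$ (Theorem 3).
3. We show that every span method, including those using local Hessians, has network factor $\Omega(\min\{\gamma,\sqrt\gamma\ln N\})$ when $N\ge\gamma^4$. Unlike on a fixed network, the number of nodes therefore matters (Theorem 4(i)).
4. We show that commutativity cannot be relaxed to simultaneous block diagonalization with $2\times2$ blocks (Theorem 4(ii)).

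**Table I.** Network factors. The bounds for commuting networks are capped at $\gamma$.

| Network | Upper bound | Lower bound |
|---|---|---|
| Fixed [2], [3] | $\sqrt\gamma$ | $\sqrt\gamma$ |
| General time-varying [4], [5] | $\gamma$ | $\gamma$ |
| Commuting, inherited from the rows above | $\gamma$ | $\sqrt\gamma$ |
| **Commuting, this paper** | $\sqrt\gamma\ln\gamma\ln N$ | $\sqrt\gamma\ln N$ |
| **$2\times2$ blocks, this paper** | $\gamma$ | $\gamma$ |

The closest technique is that of Kalousek [9] and Altschuler and Parrilo [10]. They show that inverse-arcsine random stepsizes give gradient descent the Chebyshev rate asymptotically, on quadratic and separable functions respectively. We take from them the idea of a stepsize law that treats all eigenvalues equally.

Their law equalizes the *logarithm* of the contraction factor. This logarithm has drift of order $\gamma^{-1/2}$ and, at large eigenvalues, variance of order one. The drift therefore overtakes the fluctuations only after about $\gamma$ steps, which is too late for an inner loop. We equalize a *fractional moment* instead, using the equilibrium measure of Pólya and Szegő [11].

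Section II fixes the model, Section III constructs the algorithm, and Section IV gives examples. Section V states the results, whose proofs are in the Appendix.

*Notation:* Local vectors are stacked as the rows of $\mathbf x\in\mathbb R^{N\times d}$. Their average is $\bar x$, and $\nabla\tilde f(\mathbf x)$ has rows $\nabla f_i(x_i)$. Stacked vectors carry the Frobenius norm and operators carry the spectral norm. We write $\mathbf J=\mathbf 1\mathbf 1^{\top}/N$, $\mathbf K=\mathbf I-\mathbf J$ and $\eta=1/(\gamma-1)$. All constants in $\mathcal O,\Omega,\Theta$ are absolute.

## II. Problem Formulation

In round $t$, the $N\ge2$ nodes communicate over an undirected graph $\mathcal G_t$ with weight matrix $\mathbf H_t\in\mathbb R^{N\times N}$. Node $i$ knows its own row of $\mathbf H_t$ and the numbers $M$, $N$ and $\gamma\ge3$.

**Assumption 1.** Each $\nabla f_i$ is $M$-Lipschitz, $f^*=\inf f$ is finite, and
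$$f(0)-f^*+\frac1{NM}\sum_i\|\nabla f_i(0)\|^2\le\Delta .$$

**Assumption 2.** Each $\mathbf H_t$ is symmetric, its off-diagonal entries vanish outside the edges of $\mathcal G_t$, and $\gamma^{-1}\mathbf K\preceq\mathbf H_t\preceq\mathbf K$.

**Assumption 3.** $\mathbf H_s\mathbf H_t=\mathbf H_t\mathbf H_s$ for all $s,t$.

Assumption 2 is the usual definition of a gossip matrix [2], [6]. It places no sign condition on the entries.

The nodes share a source of random numbers. They know neither the common eigenvectors nor the future graphs. The network may be adversarial: $\mathbf H_t$ may depend on the whole past, provided that the stepsize drawn in round $t$ is independent of the past and of $\mathbf H_t$.

The next assumption is used only where stated.

**Assumption 4 (P-Ł).** For some $\nu\in(0,M]$ and all $x$, $\|\nabla f(x)\|^2\ge2\nu(f(x)-f^*)$.

## III. Algorithm Development

### A. Polynomial mixing over a changing network

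Suppose that in round $t$ the nodes multiply any number of stored vectors by $\mathbf H_t$, and then form linear combinations with common coefficients. After $\tau$ rounds, an input $\mathbf y$ becomes
$$p(\mathbf H_1,\dots,\mathbf H_\tau)\,\mathbf y ,$$
where $p$ is *multiaffine*, that is, of degree at most one in each variable. Averages are preserved if $p(0)=1$.

A *polynomial scheme* is a real multiaffine $p$ with $p(0)=1$, chosen independently of the network and possibly at random. Under Assumption 3, it mixes well if $|p|$ is small at the $N-1$ unknown points of $[1/\gamma,1]^\tau$ formed by the joint eigenvalues on $\mathbf 1^\perp$.

### B. Randomized mixing

Fix $c\in(0,1)$ and put $\beta=(1-c)/2$. We define a law $\mathcal D_c$ on $[1,\gamma]$ by rejection sampling. Draw
$$B\sim\mathrm{Beta}(\beta,\beta),\qquad R=\gamma^{-1}+(1-\gamma^{-1})B ,$$
accept with probability $R^c$, and return $h=1/R$.

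> **Oracle $\mathcal A$: Randomized mixing, $\mathrm{RMIX}(\mathbf y,\tau)$**
>
> In each of $\tau$ consecutive rounds $t$, draw a common $h_t\sim\mathcal D_c$ and set $\mathbf y\leftarrow\mathbf y-h_t\mathbf H_t\mathbf y$. Return $\mathbf y$.

Each node stores and transmits one vector. Unless stated otherwise, $c=1/\ln\gamma$.

### C. Verified mixing

An unlucky run of Oracle $\mathcal A$ can increase the disagreement, so the nodes test the result. Let
$$\tau_0=\big\lceil4\sqrt\gamma\,\big(\ln\gamma\ln(2N)+\ln(20N)\big)\big\rceil,\qquad \mathrm{sp}(\mathbf y)=\big\|\max_iy_i-\min_iy_i\big\|,$$
where the maximum and minimum are coordinatewise.

By Corollary 1 below, $\tau_0$ rounds of taking maxima over neighbors give every node the global maximum. All nodes can therefore compute $\mathrm{sp}(\mathbf y)$ exactly in $2\tau_0$ rounds.

> **Oracle $\mathcal A'$: Verified mixing, $\mathrm{VMIX}(\mathbf y)$**
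>
> 1. If $\gamma\le\tau_0$, apply $\mathbf y\leftarrow\mathbf y-\mathbf H_t\mathbf y$ for $\lceil3\gamma\rceil$ rounds and return $\mathbf y$.
> 2. Otherwise compute $\mathrm{sp}(\mathbf y)$.
> 3. Repeat $\mathbf y'=\mathrm{RMIX}(\mathbf y,\tau_0)$ until $\mathrm{sp}(\mathbf y')\le\mathrm{sp}(\mathbf y)/(10\sqrt{2N})$. Return $\mathbf y'$.

### D. The primal-dual method

The outer iteration is the gradient-tracking method Aug-DGM [12], written with a dual variable. We call the combination the Randomized-Mixing Primal-Dual method (RM-PD).

> **Algorithm 1: RM-PD**
>
> Set $\mathbf x^0=\mathbf q^0=0$. For $k\ge0$,
> $$\begin{aligned}\mathbf z^k&=\mathrm{VMIX}\big(\nabla\tilde f(\mathbf x^k)+\mathbf q^k\big),\\ \mathbf x^{k+1}&=\mathrm{VMIX}\big(\mathbf x^k-\mathbf z^k/(2M)\big),\\ \mathbf q^{k+1}&=\mathbf z^k-\nabla\tilde f(\mathbf x^k).\end{aligned}$$

## IV. Existing Networks and Methods as Specializations

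The following families satisfy Assumption 3, however quickly they change.

1. *Translation-invariant graphs.* All weighted Cayley graphs of one abelian group have commuting Laplacians. This includes rings, tori and hypercubes with changing hop lengths and weights. For example, let $N$ be prime and link $i$ to $i\pm a_t \bmod N$ in round $t$, for arbitrary nonzero $a_t$. Then $\gamma=\Theta(N^2)$, and Oracle $\mathcal A$ mixes in $\mathcal O(N\ln^2N)$ rounds.
2. *Cartesian products* of fixed graphs, with a time-varying weight on each factor.
3. *Time-varying polynomials of one matrix*, as used in [1].

Repeated gossip, momentum and Chebyshev recursions, and both mixing oracles of [1] are deterministic polynomial schemes when they are run over a changing network.

## V. Convergence Analysis

### A. Convergence of randomized mixing

The law $\mathcal D_c$ gives every admissible eigenvalue the same $c$-th moment of contraction.

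**Lemma 1.** *Let $h\sim\mathcal D_c$ and*
$$\varrho_c=\Big(1+\frac{c}{\mathbb EB^c}\int_0^\eta\big(s(1+s)\big)^{-\beta}ds\Big)^{-1}.$$

*(i) For all real $\lambda$, $\mathbb E|1-h\lambda|^c\ge\varrho_c$, with equality on $[1/\gamma,1]$.*

*(ii) For $\lambda\in[0,1]$, $\ \mathbb E|1-h\lambda|^c\le1-\frac c2\gamma^{-(1+c)/2}\min\{1,\gamma\lambda\}$.*

*(iii) $\varrho_c\ge\exp(-6c\,\gamma^{-(1+c)/2})$.*

*Proof.* See Appendix A.

The rate $\varrho_c^{1/c}$ tends to the Chebyshev rate $\frac{\sqrt\gamma-1}{\sqrt\gamma+1}$ as $c\to0$, and to the unaccelerated rate $\frac{\gamma-1}{\gamma+1}$ as $c\to1$. A smaller $c$ improves the rate but weakens the tail bound. The choice $c=1/\ln\gamma$ balances the two effects.

**Theorem 1.** *Suppose Assumptions 2 and 3 hold. Let $\mathbf P_\tau=\prod_{t\le\tau}(\mathbf I-h_t\mathbf H_t)$ be the matrix applied by Oracle $\mathcal A$, and let $\delta,\varepsilon\in(0,1)$. Then $\|\mathbf P_\tau-\mathbf J\|\le\varepsilon$ with probability at least $1-\delta$ whenever*
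$$\tau\ge2\gamma^{(1+c)/2}\Big(\frac1c\ln\frac N\delta+\ln\frac1\varepsilon\Big).$$
*For $c=1/\ln\gamma$, it suffices that $\tau\ge4\sqrt\gamma\,\big(\ln\gamma\ln(N/\delta)+\ln(1/\varepsilon)\big)$.*

*Proof.* See Appendix B.

This extends the spectral diameter bound of [13] to changing graphs, at the cost of a factor $\ln\gamma$.

**Corollary 1.** *Under Assumptions 2 and 3, any $\tau_0$ consecutive rounds contain a time-respecting path from every node to every other node.*

*Proof.* Freeze the matrices of these rounds. By Theorem 1, some choice of stepsizes gives $\|\mathbf P_{\tau_0}-\mathbf J\|\le1/(20N)$. All entries of that product are positive, and a nonzero entry requires such a path. ∎

**Remark 1 (disconnected graphs).** Suppose a fixed commuting sequence satisfies $0\preceq\mathbf H_t\preceq\mathbf K$, and its sum over every window of $Q$ rounds dominates $\mathbf K/\gamma$. Each joint eigenvalue sequence on $\mathbf 1^\perp$ then has $\sum_t\min\{1,\gamma\lambda_t\}\ge1$ over every window. By Lemma 1(ii), Theorem 1 holds with $\tau$ windows in place of $\tau$ rounds.

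**Remark 2 (perturbations).** Intermediate values can be large. For a fixed sequence, the proof of Theorem 1 and a union bound show that all products over subintervals have norm at most $\Lambda=(N\tau^2/\delta)^{1/c}$, with probability at least $1-\delta$. Expanding the product, perturbations of the $\mathbf H_t$ of norm $\xi$ then change $\mathbf P_\tau$ by at most $\Lambda((1+\gamma\xi\Lambda)^\tau-1)$. For constant $c$, the exponent $(1+c)/2$ thus survives inverse-polynomial deviations from a commuting sequence.

### B. Convergence of RM-PD

Define the optimality gap and the network factor by
$$W^k=\|\nabla f(\bar x^k)\|^2+\frac{M^2}N\|\mathbf K\mathbf x^k\|^2,\qquad\Gamma=\min\{\gamma,\sqrt\gamma\ln\gamma\ln N\}.$$

**Theorem 2.** *Suppose Assumptions 1–3 hold. Each iteration of RM-PD uses one gradient per node and $\mathcal O(\Gamma)$ expected rounds. With probability one,*
$$\frac1T\sum_{k=0}^{T-1}W^k\le\frac{5M\Delta}T\qquad\text{for all }T\ge1.$$
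*If Assumption 4 also holds, then*
$$f(\bar x^k)-f^*+\frac MN\|\mathbf K\mathbf x^k\|^2\le\Big(1-\frac\nu{5M}\Big)^k\Delta .$$

*Proof.* See Appendix C.

The expected communication complexities are therefore $\mathcal O(\Gamma M\Delta/\epsilon)$ and $\mathcal O(\Gamma\frac M\nu\ln\frac\Delta\epsilon)$, respectively.

### C. Optimal communication complexity bounds

Throughout this subsection, $\gamma\ge2000$. We first show that polynomial mixing needs the randomization and both logarithms.

**Theorem 3.** *Consider polynomial schemes with $\tau$ rounds.*

*(i) For every deterministic scheme with $\tau\le\gamma/4$, some network has $\|p(\mathbf H_1,\dots,\mathbf H_\tau)-\mathbf J\|>1/2$.*

*(ii) Let $N\ge\gamma^{6\lceil\ln\ln\gamma\rceil+16}$. For every randomized scheme with $\tau\le\Gamma/100$, the same inequality holds on some fixed network with probability greater than $1/2$.*

*In both cases the network satisfies Assumptions 2 and 3 and consists of Laplacians with nonnegative edge weights.*

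*Proof.* See Appendix D.

We next consider *span methods*, following [2], [4] and also allowing Hessians. Node $i$ holds a subspace of $\mathbb R^d$, initially $\{0\}$. It may enlarge the subspace in two ways.

- At no cost, it may adjoin $\nabla f_i(x)$ and $\nabla^2f_i(x)y$ for any $x,y$ in the subspace. This also covers regularized Newton steps.
- In each round, it adjoins the subspaces of its current neighbors.

The output is any point in the sum of all the subspaces. Scalar coefficients are unrestricted, and may be random or depend on the entire network. RM-PD and the first- and second-order methods of [1] are span methods.

**Theorem 4.** *Let $M\Delta/\epsilon$ exceed an absolute constant.*

*(i) For every $N\ge\gamma^4$, there is an instance satisfying Assumptions 1–3 on which every span method needs*
$$\Omega\Big(\min\{\gamma,\sqrt\gamma\ln N\}\,\frac{M\Delta}\epsilon\Big)$$
*rounds to output a point with $\|\nabla f\|^2\le\epsilon$.*

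*(ii) For every $N\ge\gamma^2$, there is an instance satisfying Assumptions 1 and 2 on which $\Omega(\gamma M\Delta/\epsilon)$ rounds are needed, although one unitary matrix brings all $\mathbf H_t$ to a common block diagonal form with blocks of size at most $2$.*

*If instead $M/\nu$ and $\Delta/\epsilon$ exceed an absolute constant, both statements hold under Assumption 4 for the target $f-f^*\le\epsilon$, with $\frac M\nu\ln\frac\Delta\epsilon$ in place of $\frac{M\Delta}\epsilon$.*

*Proof.* See Appendix E.

Part (ii) is tight, because RM-PD with Step 1 of Oracle $\mathcal A'$ does not use commutativity. The matrices in Theorem 4 may have off-diagonal entries of both signs. For Laplacians with nonnegative weights, the fixed-network lower bound [3] still shows that the exponent $1/2$ is optimal.

## VI. Conclusion

Commutativity of the weight matrices is enough for square-root acceleration, however quickly the links change. Within polynomial mixing, this acceleration requires randomization, and independent stepsizes without momentum attain the optimal order. Two questions remain open. The first is whether methods that exploit knowledge of the network can remove the factor $\ln\gamma$ between Theorems 2 and 4. The second is whether Theorem 4 holds with nonnegative edge weights.

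## VII. Appendix

### A. Proof of Lemma 1

Let $\psi(x)=\mathbb E|B-x|^c$. The constancy of $\psi$ on $[0,1]$ is classical [11], and we include a short proof.

For $s>0$, the substitution $B'=(1+s)B/(s+B)$ in the Beta integral gives
$$\mathbb E(B+s)^{-2\beta}=s^{-\beta}(1+s)^{-\beta}.\tag{2}$$
With principal branches, both sides are analytic on $\mathbb C\setminus(-\infty,0]$.

Fix $x\in(0,1)$. Let $I_+$ and $I_-$ be the contributions of $\{B>x\}$ and $\{B<x\}$ to $\mathbb E|B-x|^{-2\beta}$, which is finite because $2\beta<1$. Let $s\to-x$ from the upper half-plane. By dominated convergence,
$$e^{\mathrm i\pi\beta}I_++e^{-\mathrm i\pi\beta}I_-=(x(1-x))^{-\beta}.$$
Taking imaginary parts gives $I_+=I_-$.

The function $\psi$ is absolutely continuous with derivative $c(I_--I_+)$, so it is constant on $[0,1]$. It increases as $x$ moves away from this interval. Moreover, $\psi(0)=\mathbb EB^c\ge\mathbb EB=1/2$, and (2) gives
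$$\psi(-s)=\psi(0)+c\int_0^s(u(1+u))^{-\beta}du,\qquad s\ge0.\tag{3}$$

Put $x=(\lambda-\gamma^{-1})/(1-\gamma^{-1})$. By the definition of $\mathcal D_c$,
$$\mathbb E|1-h\lambda|^c=\frac{\mathbb E|R-\lambda|^c}{\mathbb ER^c}=\frac{\psi(x)}{\psi(-\eta)}.$$
This proves (i).

For $\lambda\in[0,1]$ we have $\psi(x)=\psi(-s)$, where $\eta-s=\eta\min\{1,\gamma\lambda\}$. Since $\eta\le1/2$, (3) yields
$$\psi(-\eta)-\psi(x)\ge c\,(3/2)^{-1/2}\eta^{1-\beta}\min\{1,\gamma\lambda\}.$$
Now (ii) follows from $\psi(-\eta)\le3/2$, $\eta\ge1/\gamma$ and $1-\beta=(1+c)/2$.

Finally, $-\ln\varrho_c\le\varrho_c^{-1}-1\le4c\,\eta^{1-\beta}$ and $\eta\le3/(2\gamma)$. This proves (iii). ∎

### B. Proof of Theorem 1

The matrix $\mathbf P_t$ is symmetric and fixes $\mathbf 1$. Let $\Phi_t$ be the sum of $|\mu|^c$ over its eigenvalues $\mu$ on $\mathbf 1^\perp$. Then $\Phi_0=N-1$ and $\|\mathbf P_t-\mathbf J\|^c\le\Phi_t$.

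Condition on the past and on $\mathbf H_t$. By Assumption 3, $\mathbf P_{t-1}$ and $\mathbf H_t$ have a common orthonormal eigenbasis of $\mathbf 1^\perp$. Denote their eigenvalues by $\mu_j$ and $\lambda_j\in[1/\gamma,1]$. Then
$$\Phi_t=\sum_j|\mu_j|^c\,|1-h_t\lambda_j|^c ,$$
whose conditional mean is $\varrho_c\Phi_{t-1}$ by Lemma 1(i). Hence $\mathbb E\Phi_\tau=(N-1)\varrho_c^\tau$.

Markov's inequality and Lemma 1(ii) give
$$\Pr\big[\|\mathbf P_\tau-\mathbf J\|>\varepsilon\big]\le N\varepsilon^{-c}\exp\big(-\tfrac c2\tau\gamma^{-(1+c)/2}\big)\le\delta .$$
For $c=1/\ln\gamma$ we have $2\gamma^{c/2}=2\sqrt e<4$. ∎

### C. Proof of Theorem 2

**(i) The oracle.** We claim that VMIX preserves averages and satisfies
$$\|\mathbf K\,\mathrm{VMIX}(\mathbf y)\|\le\|\mathbf K\mathbf y\|/10.\tag{4}$$
Averages are preserved because $\mathbf 1^\top\mathbf H_t=0$. In Step 1, (4) follows from $(1-1/\gamma)^{3\gamma}<1/10$. In Step 3, it follows from the acceptance test and
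$$\|\mathbf K\mathbf y\|/\sqrt N\le\mathrm{sp}(\mathbf y)\le\sqrt2\,\|\mathbf K\mathbf y\| .$$

The same inequalities show that the test is passed whenever $\|\mathbf P_{\tau_0}-\mathbf J\|\le1/(20N)$. By Theorem 1, each trial succeeds with conditional probability at least $1/2$. Steps 2 and 3 therefore take at most $8\tau_0$ expected rounds, and a call costs $\mathcal O(\Gamma)$.

**(ii) The iteration.** Define
$$a_k=\frac{M\|\mathbf K\mathbf x^k\|}{\sqrt N},\qquad b_k=\frac{\|\mathbf K\mathbf z^k\|}{\sqrt N},\qquad e_k=a_k+b_k,\qquad g_k=\|\nabla f(\bar x^k)\|.$$
By induction $\bar q^k=0$, so $\bar z^k$ is the average of the local gradients. Thus $\|\bar z^k-\nabla f(\bar x^k)\|\le a_k$ and $\bar x^{k+1}=\bar x^k-\bar z^k/(2M)$.

The vector $\mathbf z^{k+1}$ is obtained by mixing $\mathbf z^k+\nabla\tilde f(\mathbf x^{k+1})-\nabla\tilde f(\mathbf x^k)$. Smoothness and (4) give
$$a_{k+1}\le0.1\,(a_k+b_k/2),\qquad b_{k+1}\le0.1\,\big(b_k+a_{k+1}+a_k+(g_k+a_k)/2\big).$$
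Adding these gives $e_{k+1}\le0.26e_k+0.05g_k$, and hence $e_{k+1}^2\le0.14e_k^2+0.005g_k^2$.

The descent lemma gives $f(\bar x^{k+1})\le f(\bar x^k)-(g_k^2-a_k^2)/(4M)$. Therefore $V^k=f(\bar x^k)-f^*+e_k^2/M$ satisfies
$$V^{k+1}\le V^k-\frac{g_k^2+e_k^2}{5M},\qquad V^0\le\Delta .$$
Summing over $k$ proves the first bound. Under Assumption 4 we have $g_k^2+e_k^2\ge\nu V^k$, which proves the second. ∎

### D. Proof of Theorem 3

**(i) The networks.** For $j\le\lfloor N/2\rfloor$, let $u_j$ have entries $1/\sqrt2$ and $-1/\sqrt2$ at nodes $2j-1$ and $2j$, and zero elsewhere. Given points $\lambda^j\in[1/\gamma,1]^\tau$, set
$$\mathbf H_t=\gamma^{-1}\mathbf K+\sum_j(\lambda_t^j-\gamma^{-1})\,u_ju_j^\top .$$
These are commuting Laplacians with nonnegative weights, they satisfy Assumption 2, and
$$\|p(\mathbf H_1,\dots,\mathbf H_\tau)-\mathbf J\|\ge\max_j|p(\lambda^j)|.$$

For a point $\lambda$, write $p_t=p(\lambda_1,\dots,\lambda_t,0,\dots,0)$, so that $p_0=1$. As a function of $\lambda_t$, the quantity $p_t$ is affine and takes the value $p_{t-1}$ at zero.

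**(ii) Deterministic schemes.** An affine function $\ell$ satisfies $(\gamma-1)\ell(0)=\gamma\ell(1/\gamma)-\ell(1)$. One of the endpoints $\lambda_t\in\{1/\gamma,1\}$ therefore gives $|p_t|\ge\frac{\gamma-1}{\gamma+1}|p_{t-1}|$. Choosing such endpoints in turn yields $|p_\tau|\ge e^{-2\tau/(\gamma-1)}>1/2$.

**(iii) One stage of a random construction.** For randomized schemes, we will find a single distribution of $\lambda$ under which every $p$ has a non-negligible probability of $|p(\lambda)|>1/2$. We first let the construction depend on $p$.

Put $G=6\tau/\sqrt\gamma$, and let $\mu_c$ be the law of $h/\gamma$ for $h\sim\mathcal D_c$. This law is supported on $[1/\gamma,1]$. If $\lambda_t\sim\mu_c$, Lemma 1(i) and (iii) give
$$\mathbb E\big[|p_t|^c\mid\lambda_1,\dots,\lambda_{t-1}\big]\ge\varrho_c|p_{t-1}|^c,\qquad\varrho_c^\tau\ge\exp(-cG\gamma^{-c/2}).\tag{5}$$

A *stage* has parameters $(c,y,y')$ satisfying
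$$0\le y\le y',\qquad y-G\gamma^{-c/2}\ge\ln(3/4).\tag{6}$$
It starts when $s$ coordinates have been fixed and $|p_s|\ge e^y$. If $|p_s|\ge e^{y'}$, the stage is skipped. Otherwise we draw further coordinates from $\mu_c$. We stop at the first index $S\ge s$ at which one of the following holds.

- $S=\tau$. The construction ends, and it *succeeds* if $|p_\tau|>1/2$.
- $S<\tau$, and some endpoint $\lambda_{S+1}\in\{1/\gamma,1\}$ gives $|p_{S+1}|\ge e^{y'}$. We choose that endpoint and *advance* to the next stage.

The modulus of an affine function is largest at an endpoint, so $|p_S|\le e^{y'}$. Since $S$ is a stopping time and $\varrho_c\le1$, (5) and (6) give $\mathbb E|p_S|^c\ge\varrho_c^\tau e^{cy}\ge(3/4)^c$. If the stage neither succeeds nor advances, then $|p_S|\le1/2$. Consequently
$$\Pr[\text{succeed or advance}]\ge\big((3/4)^c-(1/2)^c\big)e^{-cy'}\ge\tfrac c4\,e^{-cy'}.\tag{7}$$

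**(iv) The sequence of stages.** Let $L=\ln\gamma$ and $m=\lceil\ln L\rceil$, so that $2m<L$. We run the following $m+2$ stages in order:
$$\Big(1-\frac1L,\ 0,\ Ge^{-m}\Big);\qquad\Big(\frac{2i}L,\ Ge^{-i},\ Ge^{1-i}\Big)\ \text{ for }i=m,\dots,1;\qquad\big(\gamma^{-2},\ G,\ \gamma^2\big).$$
The first stage satisfies (6) because there $G\gamma^{-c/2}=6\sqrt e\,\tau/\gamma\le0.1$. In all the others, $G\gamma^{-c/2}\le y$. The sum of $cy'$ over the stages is at most
$$\frac GL+\frac{2G}L\sum_{i\ge1}ie^{1-i}+1\le\frac{7G}L+1\le\frac12\ln N+1,$$
where the last step uses $\tau\le\Gamma/100$.

If the last stage is passed, the current value has modulus at least $e^{\gamma^2}$. We then draw the remaining coordinates uniformly from $[1/2,1]$. For such a draw and any real $a$, $\Pr[|1-a\lambda_t|<1/\gamma]\le8/\gamma$. Hence $|p_\tau|\ge e^{\gamma^2}\gamma^{-\tau}\ge1$ with probability at least $1/2$.

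Combining this with (7), the construction produces $|p(\lambda)|>1/2$ with probability at least
$$(4\gamma^2)^{-(m+2)}N^{-1/2}/(2e).$$

**(v) Removing the dependence on $p$.** For each stage, record whether it was skipped or not reached, ran to the end, or advanced at a given index with a given endpoint. There are at most $2\tau+2\le\gamma/4$ possibilities per stage.

A fixed record specifies which law or endpoint is used for each coordinate, and so defines a distribution of $\lambda$ that does not involve $p$. Under this distribution, $\Pr[|p(\lambda)|>1/2]$ is at least the probability that the construction succeeds with that record.

Choose the record uniformly among the consistent ones. We obtain a single distribution under which, for every $p$,
$$\Pr\big[|p(\lambda)|>1/2\big]\ge\gamma^{-3m-7}N^{-1/2}\ge\gamma/N .$$
Draw the points $\lambda^j$ independently from this distribution. Every $p$ then fails with probability at least $1-e^{-\gamma/3}>1/2$. Averaging over the scheme's randomness gives the required fixed network. ∎

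### E. Proof of Theorem 4

We first construct matrices whose ordered products vanish between two vectors. We then turn them into a network that delays information, and finally place a chain function on that network.

Call symmetric matrices $A_1,\dots,A_\tau\in\mathbb R^{n\times n}$ with spectra in $[1/\gamma,1]$ *blocking* if there are vectors $u,v$ of norm at most $2$ such that
$$v^\top u=1,\qquad v^\top A_{t_k}\cdots A_{t_1}u=0\quad\text{for all }k\ge1,\ t_1<\dots<t_k.\tag{8}$$

#### 1) Blocking sequences

**Lemma 2.** *For $1\le\tau\le\gamma/100$, there is a blocking sequence of diagonal matrices with $n\le2e\tau^2\exp(9\tau/\sqrt\gamma)$.*

*Proof.* It suffices to find $n$ points $\lambda^j\in[1/\gamma,1]^\tau$ such that
$$|p(0)|\le4\max_j|p(\lambda^j)|\qquad\text{for all multiaffine }p.\tag{9}$$
Indeed, the Hahn–Banach theorem then gives weights with $\sum_j|w_j|\le4$ and $p(0)=\sum_jw_jp(\lambda^j)$ for all such $p$. Take $A_t=\operatorname{diag}(\lambda_t^j)_j$, $u_j=\sqrt{|w_j|}$ and $v_j=\operatorname{sign}(w_j)u_j$. Applying the identity to monomials gives (8).

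Change variables by $y_t=(\lambda_t-\gamma^{-1})/(1-\gamma^{-1})$, and regard $p$ as a function of $y$. The box becomes $[0,1]^\tau$, and the origin becomes $(-\eta,\dots,-\eta)$.

Put $g=\tau\sqrt{8\eta}\le3\tau/\sqrt\gamma$, and let $k$ be the least positive integer with
$$k\ln\frac{k}{4e\eta\tau}\ge g.\tag{10}$$
The logarithm is at least one, so $k\le\lceil g\rceil\le\tau$.

We use the points that equal $1$ on a set of at most $k$ coordinates and equal $x$ on all the others. Here $x$ ranges over the Chebyshev extremal nodes $(1-\cos(i\pi/\tau))/4$, $0\le i\le\tau$, of $[0,1/2]$.

Suppose $|p|\le1$ at these points, and let $q(x)=p(x,\dots,x)$. Since $p$ is multiaffine,
$$\frac{q^{(j)}(x)}{j!}=\sum_{|S|=j}\partial_Sp(x,\dots,x).$$
At a node $x$ and for $j\le k$, each mixed derivative is a signed sum of $2^j$ values of $p$ at our points, divided by $(1-x)^j$. Hence $|q^{(j)}(x)|\le(4\tau)^j$ at every node, including $x=0$.

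A polynomial of degree at most $\tau$ that is bounded by one at the extremal nodes is bounded, outside the interval, by the modulus of the Chebyshev polynomial of degree $\tau$ for that interval. This follows from the alternating signs in Lagrange's formula. Since $\operatorname{arccosh}(1+4\eta)\le\sqrt{8\eta}$, we obtain $|q^{(k)}|\le(4\tau)^ke^g$ on $[-\eta,0]$. Taylor's theorem and (10) now give
$$|q(-\eta)|\le\sum_{j<k}\frac{(4\eta\tau)^j}{j!}+\Big(\frac{4e\eta\tau}k\Big)^ke^g\le e+1<4 .$$
This proves (9).

It remains to count the points. We have $n\le(\tau+1)(e\tau/k)^k$, which is enough if $k=1$. Otherwise $j=k-1$ violates (10). Since $(eg/j)^2\cdot j/(4e\eta\tau)=2e\tau/j$,
$$j\ln\frac{e\tau}j\le2j\ln\frac{eg}j+j\ln\frac j{4e\eta\tau}\le3g .$$
Thus $n\le2\tau\cdot e\tau\,(e\tau/j)^j\le2e\tau^2e^{3g}$. ∎

**Lemma 3.** *For $1\le\tau\le\gamma/100$, there is a blocking sequence with $n=2(\tau+1)$ that is simultaneously unitarily block diagonal with $2\times2$ blocks.*

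*Proof.* Let $D=\operatorname{diag}(1/\gamma,1)$ and $w_\pm=(\sqrt\gamma,\pm1)^\top/\sqrt{\gamma+1}$. Then
$$w_-^\top Dw_+=0,\qquad r:=w_-^\top w_+=\frac{\gamma-1}{\gamma+1}.$$
Let $w'_\pm$ be unit vectors orthogonal to $w_\pm$. Let $C$ be the cyclic shift on $\mathbb R^{\tau+1}$, and let $\zeta$ be a coordinate vector of that space. The matrix
$$U=w_+w_-^\top\otimes I+w'_+(w'_-)^\top\otimes C$$
is orthogonal. Set
$$A_t=U^{1-t}(D\otimes I)U^{t-1},\qquad u=w_+\otimes\zeta,\qquad v=r^{-\tau}U^{-\tau}u .$$
Then $\|u\|=1$ and $\|v\|=r^{-\tau}\le2$. For exponents $s_t\in\{0,1\}$,
$$v^\top A_\tau^{s_\tau}\cdots A_1^{s_1}u=r^{-\tau}\,u^\top U(D^{s_\tau}\otimes I)\cdots U(D^{s_1}\otimes I)\,u .$$

Expand each factor $U$. Every term containing $C^j$ with $1\le j\le\tau$ vanishes, because $\zeta^\top C^j\zeta=0$. What remains is $r^{-\tau}\prod_tw_-^\top D^{s_t}w_+$, which gives (8).

The Fourier transform diagonalizes $C$, and hence reduces $U$ and all the $A_t$ to $2\times2$ blocks. ∎

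#### 2) Realization as a network

**Lemma 4.** *Let $A_1,\dots,A_{2\sigma+1}$ be blocking, and let $N\ge7\gamma(n+2)$. There are matrices $\mathbf H_1,\dots,\mathbf H_\sigma$, simultaneously orthogonally similar to $0\oplus A_{2t}\oplus I$, that satisfy $\mathbf K/\gamma\preceq\mathbf H_t\preceq\mathbf K$. Moreover, there are integers $N/5\le N_0<\dots<N_\sigma\le4N/5$ such that*
$$(\mathbf H_t)_{ij}=0\qquad\text{whenever }i\le N_{t-1}\text{ and }j>N_t.\tag{11}$$

*Proof.* Work in $\mathbb R\oplus\mathbb R^n\oplus Z$ with $\dim Z=N-n-1$. Put $L_t=0\oplus A_t\oplus I$ and $\mathbf e=(1,0,0)$, and define
$$F_0=\operatorname{span}\{(1,u,0)\},\qquad F_t=F_{t-1}+L_tF_{t-1}.$$
By (8), every $F_t$ is orthogonal to $(1,-v,0)$. Let $\pi_t$ be the projection of $\mathbf e$ onto $F_t$, and let $\phi_t=\|\pi_t\|^2$. Since $\|u\|,\|v\|\le2$, we have $1/5\le\phi_t\le4/5$.

The vector $\mathbf e-\pi_{t-1}$ has component $1-\phi_{t-1}$ along $\mathbf e$. Its remaining part has squared norm $\phi_{t-1}(1-\phi_{t-1})$. Since $(I-L_t)\pi_{t-1}\in F_t$,
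$$1-\phi_t\le\|(I-L_t)(\mathbf e-\pi_{t-1})\|^2\le1-\phi_{t-1}-\frac{\phi_{t-1}(1-\phi_{t-1})}\gamma .$$
Hence $N(\phi_t-\phi_{t-1})\ge N/(7\gamma)\ge n+2$.

Set $N_t=\lceil N\phi_{2t}\rceil$ for $0\le t\le\sigma$. Then $N_t\le N\phi_{2t+1}$ and $N_t-N_{t-1}\ge n+2$, and also $N-N_\sigma\ge N/5\ge n+2$. We can therefore choose subspaces
$$Z_0\subsetneq\dots\subsetneq Z_\sigma\subsetneq Z_{\sigma+1}=Z,\qquad\dim Z_t=N_t-\dim F_{2t}-1\quad(t\le\sigma).$$

Let $z_t\in Z_{t+1}$ be a unit vector orthogonal to $Z_t$, and let $y_t$ be the unit vector along $\pi_{2t+1}-\pi_{2t}$. Define
$$E_t=F_{2t}\oplus Z_t\oplus\operatorname{span}\{z_t\cos\theta_t+y_t\sin\theta_t\}.$$
Then $\dim E_t=N_t$. The projection of $\mathbf e$ onto $E_t$ has squared norm $\phi_{2t}+(\phi_{2t+1}-\phi_{2t})\sin^2\theta_t$, and we choose $\theta_t$ to make this equal to $N_t/N$. Since $E_{t-1}\subset F_{2t-1}\oplus Z_t$,
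$$E_{t-1}+L_{2t}E_{t-1}\subset F_{2t}\oplus Z_t\subset E_t.\tag{12}$$

Consider the mutually orthogonal spaces $E_0$, $E_t\cap E_{t-1}^\perp$ for $1\le t\le\sigma$, and $E_\sigma^\perp$. In each of them, the projection of $\mathbf e$ has squared norm equal to the dimension divided by $N$. Each therefore has an orthonormal basis in which all coordinates of that projection equal $N^{-1/2}$.

Concatenate these bases, and let $\mathbf H_t$ be the matrix of $L_{2t}$ in the resulting basis. Then $\mathbf e$ becomes $\mathbf 1/\sqrt N$, which gives the spectral bounds, and (12) gives (11). ∎

For Theorem 4(i), let $\tau=2\sigma+1$ be the largest odd integer not exceeding $\min\{\gamma,\sqrt\gamma\ln N\}/100$. Lemma 2 gives $7\gamma(n+2)\le\gamma^3N^{0.09}\le N$, so Lemma 4 applies and the resulting matrices commute.

For Theorem 4(ii), take the largest odd $\tau=2\sigma+1\le\gamma/100$ and use Lemma 3. Then $7\gamma(n+2)\le\gamma^2\le N$.

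In the two cases, respectively,
$$\sigma\ge\min\{\gamma,\sqrt\gamma\ln N\}/300\qquad\text{and}\qquad\sigma\ge\gamma/300.\tag{13}$$

The edges of the graphs are the nonzero off-diagonal entries. The network runs in phases of $\sigma$ rounds, using $\mathbf H_1,\dots,\mathbf H_\sigma$ in odd phases and the reverse order in even phases.

Let $\mathcal V_1=\{i\le N_0\}$ and $\mathcal V_2=\{i>N_\sigma\}$. Each contains at least $N/5$ nodes. By (11), no information travels from $\mathcal V_1$ to $\mathcal V_2$ within an odd phase, or from $\mathcal V_2$ to $\mathcal V_1$ within an even phase.

#### 3) The local objectives

We use a chain in the style of [14], with geometric weights as in [15], split between two groups of nodes as in [2].

Fix a smooth nondecreasing $\Psi$ that vanishes on $(-\infty,1/4]$ and equals one on $[1/2,\infty)$. Fix a smooth $\chi:\mathbb R\to[0,4]$ whose derivative takes values in $[0,1]$, equals one on $[-1,1]$, vanishes outside $[-2,2]$, and is nonincreasing on $[0,\infty)$.

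For $\omega\in[2^{-1/2},1]$, put $u_0=1$ and $u_l=x_l/\omega^l$. Define
$$F(x)=\sum_{l=1}^d\omega^{2l}\Big(\frac{u_l^2}2-\Psi(u_{l-1})\chi(u_l)\Big)=\frac{\|x\|^2}2-F_{\rm o}(x)-F_{\rm e}(x),$$
where $F_{\rm o}$ and $F_{\rm e}$ collect the product terms with odd and even $l$. Then
$$\partial_lF=\omega^l\big(u_l-\Psi(u_{l-1})\chi'(u_l)-\omega^2\Psi'(u_l)\chi(u_{l+1})\big),$$
with the last term absent for $l=d$.

Let $j$ be the first index with $u_j<1/2$, and let $j=d+1$ if there is none. If $j\le d$, then
$$\partial_jF\le\omega^j(u_j-\chi'(u_j))\le-\omega^j/2.\tag{14}$$

The function $\vartheta(u)=u^2/2-\chi(u)$ is minimized at $1$, is $1$-strongly convex on $[0,\infty)$, and has $\vartheta(0)-\vartheta(1)=1/2$. Consequently $F$ is minimized when all $u_l=1$, and $F-F^*=\sum_l\omega^{2l}r_l$, where
$$r_l=u_l^2/2-\Psi(u_{l-1})\chi(u_l)-\vartheta(1),\qquad \vartheta(u_l)-\vartheta(1)\le r_l\le u_l^2/2+4 .$$

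For $l<j$ we have $\partial_lF=\omega^l\vartheta'(u_l)$ and $r_l=\vartheta(u_l)-\vartheta(1)$, so $\omega^{2l}r_l\le(\partial_lF)^2/2$. For $l\ge j$ we have $|u_l|\le\omega^{-l}|\partial_lF|+\mathcal O(1)$, so $\omega^{2l}r_l\le(\partial_lF)^2+\mathcal O(\omega^{2l})$. When $\omega<1$, summing and using (14) gives
$$F-F^*\le\frac{C_0}{1-\omega^2}\|\nabla F\|^2\tag{15}$$
for an absolute constant $C_0\ge25$.

Assign to node $i$ the function
$$\varphi_i=\frac{\|x\|^2}2-\frac{N\,1_{\{i\in\mathcal V_1\}}}{|\mathcal V_1|}F_{\rm o}-\frac{N\,1_{\{i\in\mathcal V_2\}}}{|\mathcal V_2|}F_{\rm e}.$$
The average of the $\varphi_i$ is $F$. Their Hessians are tridiagonal with uniformly bounded entries, so after enlarging $C_0$ each $\varphi_i$ is $C_0$-smooth. Also $\|\nabla\varphi_i(0)\|\le5$ and $F(0)-F^*\le4\Sigma$, where $\Sigma=\sum_l\omega^{2l}\ge1/2$.

Set
$$f_i(x)=\frac{M\ell^2}{C_0}\varphi_i(x/\ell),\qquad\ell^2=\frac{C_0\Delta}{6M\Sigma}.$$
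These functions satisfy Assumption 1.

#### 4) Counting rounds

Let $X_k$ be the span of the first $k$ coordinate vectors. Because $\Psi$ vanishes near zero, local operations preserve $X_k$ at nodes of $\mathcal V_1$ when $k$ is odd, at nodes of $\mathcal V_2$ when $k$ is even, and at all other nodes for every $k$.

We claim that all subspaces lie in $X_k$ throughout phase $k$. Suppose they lie in $X_{k-1}$ when an odd phase $k$ begins. Only nodes of $\mathcal V_1$ can create coordinate $k$, and only nodes of $\mathcal V_2$ can go beyond it. Coordinate $k$ does not reach $\mathcal V_2$ during this phase. Even phases are symmetric, and the claim follows by induction. Thus any output after at most $k\sigma$ rounds lies in $X_k$.

*Nonconvex case.* Take $\omega=1$ and $d=\lfloor M\Delta/(25C_0\epsilon)\rfloor$. By (14), every $x\in X_{d-1}$ satisfies
$$\|\nabla f(x)\|^2\ge\frac{M\Delta}{24C_0d}>\epsilon .$$
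More than $(d-1)\sigma$ rounds are therefore needed.

*P-Ł case.* Take $1-\omega^2=2C_0^2\nu/M\le1/2$. By (15), Assumption 4 holds. If $x\in X_k$ and $d\ge2k$, then $r_l\ge1/2$ for $l>k$. Hence $F-F^*\ge\omega^{2k}\Sigma/4$ on $X_k$, and
$$f(x)-f^*\ge\frac\Delta{24}\,\omega^{2k}\ge\frac\Delta{24}\exp\Big(-\frac{4C_0^2\nu k}M\Big).$$
For large enough $d$, reaching accuracy $\epsilon$ therefore takes $\Omega(\sigma\frac M\nu\ln\frac\Delta\epsilon)$ rounds.

Together with (13), these bounds prove Theorem 4. ∎

## References

[1] Z. Ou and J. Lu, "A unifying primal-dual proximal framework for distributed nonconvex optimization," arXiv:2603.09524, 2026.

[2] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

[3] H. Sun and M. Hong, "Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms," *IEEE Trans. Signal Process.*, 2019.

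[4] D. Kovalev, E. Gasanov, A. Gasnikov, and P. Richtárik, "Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks," *NeurIPS*, 2021.

[5] X. Huang and K. Yuan, "Optimal complexity in non-convex decentralized learning over time-varying networks," arXiv:2211.00533, 2022.

[6] D. Metelev, A. Rogozin, D. Kovalev, and A. Gasnikov, "Is consensus acceleration possible in decentralized optimization over slowly time-varying networks?" *ICML*, 2023.

[7] D. Dvinskikh, A. Novitskii, D. Yarmoshik, A. Rogozin, V. Matyukhin, and A. Gasnikov, "Accelerated consensus and decentralized optimization over slowly varying networks," arXiv:2609.33824, 2026.

[8] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, 2017.

[9] Z. Kalousek, "Steepest descent method with random step lengths," *Found. Comput. Math.*, 2017.

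[10] J. M. Altschuler and P. A. Parrilo, "Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule," arXiv:2412.05790, 2024.

[11] G. Pólya and G. Szegő, "Über den transfiniten Durchmesser (Kapazitätskonstante) von ebenen und räumlichen Punktmengen," *J. Reine Angew. Math.*, 1931.

[12] J. Xu, S. Zhu, Y. C. Soh, and L. Xie, "Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes," *IEEE CDC*, 2015.

[13] F. R. K. Chung, V. Faber, and T. A. Manteuffel, "An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian," *SIAM J. Discrete Math.*, 1994.

[14] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[15] P. Yue, C. Fang, and Z. Lin, "On the lower bound of minimizing Polyak-Łojasiewicz functions," *COLT*, 2023.
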